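# High-order criticality from low-order evaluations: optimal complexity of convexly constrained optimization in polylogarithmic and higher dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cartis, Gould and Toint showed that $O(\epsilon^{-(q+1)})$ evaluations of $f$ and its first $q$ derivatives, assumed Lipschitz continuous, yield an $\epsilon$-approximate $q$-th order critical point on a convex subset of $\mathbb R^n$. Under the same smoothness assumptions, this result is extended to algorithms that evaluate derivatives only up to an order $r\in\{0,\dots,q\}$. Given exact evaluations and, if $r<q$, any upper bound on the Lipschitz constants, a trust-region method needs $O(n^{q-r}\epsilon^{-(q+1)})$ evaluations, all at feasible points.

For $q\ge2$, small $\epsilon$ and $n$ larger than a multiple of $\log^2(1/\epsilon)$, this bound is proved optimal in both $n$ and $\epsilon$ for every $r$. In the worst case, any randomized algorithm must make $\Omega(n^q\epsilon^{-(q+1)})$ scalar linear measurements of $f$ and its derivatives. The lower bound holds without constraints for even $q\ge4$, and also for odd $q\ge3$ if the radius in the criticality test is at least a fixed multiple of $\epsilon$. This proviso is necessary for $q=3$, where a randomized method for unconstrained problems uses $O(n^{11/4}\epsilon^{-6})$ measurements when $n\ge\epsilon^{-8}$.

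## 1 Introduction

The evaluation complexity of smooth nonconvex optimization is well understood for first-order critical points (see [5, 16], for instance). For arbitrary order, the basic result is due to Cartis, Gould and Toint [6, Theorem 4.4]. If the first $q$ derivatives of $f$ are Lipschitz continuous, their trust-region method finds an $\epsilon$-approximate $q$-th order critical point on a closed convex set after $O(\epsilon^{-(q+1)})$ evaluations of these derivatives. A univariate example shows that this particular method can be almost as slow as the bound allows.

Later work considered a weaker criticality test [7] and inexact derivatives [8]. The bound $O(\epsilon^{-q(p+1)/p})$ was also obtained when $p\ge q$ Lipschitz continuous derivatives are available [9]. Under the assumptions of [6], the best bound remains $O(\epsilon^{-(q+1)})$.

All these analyses charge one unit for a $q$-th derivative, which consists of about $n^q/q!$ numbers. At low orders, much of this information is unnecessary. Unconstrained second-order points can be found from a number of gradients and Hessian-vector products that is only logarithmic in $n$ [4]. For first-order points, reusing models over many steps gives a bound of $O(n^p+n^{p-1+1/p}\epsilon^{-(p+1)/p})$ function values [20]. In the other direction, $\Omega(n\epsilon^{-2})$ function values are needed in high dimension when $p=q=1$ [19]. We know of no lower bound that combines dimension and accuracy for criticality of arbitrary order.

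This paper determines how much information the conclusion of [6] requires. Let $L$ bound the Lipschitz constants, let $D$ bound the initial optimality gap, and put $N_\epsilon=DL^q\epsilon^{-(q+1)}$. Suppose that $q\ge2$, that $L/\epsilon$ and $N_\epsilon$ are large enough, and that $n$ exceeds a multiple of $\log^2N_\epsilon+\log(L/\epsilon)$. We prove that the optimal worst-case number of exact evaluations of $(f,\nabla f,\dots,\nabla^rf)$ is
$$\Theta\big(n^{q-r}N_\epsilon\big)\qquad(0\le r\le q),$$
with constants depending only on $q$. The theorem of [6] corresponds to the upper bound for $r=q$.

We therefore do not lower the exponent $q+1$, since that is impossible. Our upper bound is a fairly direct use of interpolation, and the main work lies in the lower bound. It covers all randomized algorithms and arbitrary linear measurements of derivatives. In this regime, tensor-vector products, random subspaces, secant updates and the reuse of old tensors cannot save more than a constant factor in the worst case.

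Section 2 collects preliminary results and Section 3 states the problem. Section 4 presents the algorithm and its complexity, and Section 5 proves the lower bound. Unconstrained problems of odd order are examined in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Basic notations

The norm $\|\cdot\|$ is Euclidean on vectors. For a tensor $T$ of order $j$, $\|T\|$ is the maximum of $T[v_1,\dots,v_j]$ over unit vectors. By Banach's theorem [3], it equals $\max_{\|v\|=1}|T[v]^j|$ when $T$ is symmetric. The entrywise inner product and its norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change between occurrences.

Let $T_{f,j}(x,d)=\sum_{i=0}^j\nabla^if(x)[d]^i/i!$. If $\nabla^jf$ is $L$-Lipschitz on $[x,x+d]$, then
$$|f(x+d)-T_{f,j}(x,d)|\le L\|d\|^{j+1}/(j+1)!. \tag{2.1}$$

For $1\le j\le q+1$, homogeneity and rotation invariance show that the $j$-th derivative of $x\mapsto\|x\|$ has norm at most $C\|x\|^{1-j}$ in every dimension. Hence $\nu(u)=(1+\|u\|^2)^{1/2}$ satisfies
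$$\|\nabla^j\nu(u)\|\le C\nu(u)^{1-j}. \tag{2.2}$$

### 2.2 Random rank-one tensors

A probability distribution on the unit sphere of $\mathbb R^m$ is a *$k$-design* if it gives every polynomial of degree at most $k$ the same mean as the uniform distribution does. The next lemma is derived in the Appendix from a theorem of Latała [14].

**Lemma 2.1** There is $K\ge1$, depending only on $q$, with the following property. Let $1\le d\le q$ and let $p\in[2,m]$ be an even integer. Let $v_1,\dots,v_d$ be drawn independently from a $p$-design, and put $V=v_1\otimes\dots\otimes v_d$. Each of the following bounds holds with probability at least $1-e^{-p}$.

(a) For a fixed tensor $A$, $\;|\langle A,V\rangle|\le K\|A\|_F(p/m)^{d/2}$.

(b) Let $Q$ be a fixed linear contraction for $\|\cdot\|_F$, of rank at most $\gamma m^d$. Suppose that $\mathbb E\|QV\|_F^2\le\beta$ whenever one factor of $V$ is replaced by a fixed unit vector, which is always true for $\beta=1$. Then
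$$\|QV\|_F\le K\big(\sqrt\gamma+\sqrt{\beta p/m}+p/m\big).$$

## 3 The convexly constrained problem

### 3.1 Approximate high-order critical points

We minimize $f$ over $\mathcal F\subseteq\mathbb R^n$, starting from $x_0\in\mathcal F$. Fix $\Delta_{\max}\in(0,1]$. Let $\mathcal L$ be the set of feasible points within distance $\Delta_{\max}$ of $\{x\in\mathcal F\mid f(x)\le f(x_0)\}$.

**AS.1** The set $\mathcal F$ is closed and convex.

**AS.2** The function $f$ is $C^q$ on an open set containing $\mathcal L$, and $f(x_0)-\inf_{\mathcal F}f\le D$.

**AS.3** The derivatives of orders $1,\dots,q$ are $L$-Lipschitz on $\mathcal L$, where $L\ge1$.

The criticality measure of [6] is
$$\phi_{f,j}^\Delta(x)=f(x)-\min\{T_{f,j}(x,d)\mid x+d\in\mathcal F,\ \|d\|\le\Delta\}.$$
Given $\epsilon\in(0,1]$, we seek $x\in\mathcal F$ such that, for some $\Delta\in(0,1]$,
$$\phi_{f,j}^\Delta(x)\le\epsilon\Delta^j\qquad(j=1,\dots,q). \tag{3.1}$$
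Throughout, $N_\epsilon=DL^q\epsilon^{-(q+1)}$.

### 3.2 Evaluations and measurements

An *evaluation of order $r$* returns $f(x),\nabla f(x),\dots,\nabla^rf(x)$ exactly. A *measurement* returns one number
$$\sum_{j\ge0}\langle A_j,\nabla^jf(x)\rangle,$$
where the algorithm chooses the point $x$, feasible or not, and finitely many tensors $A_j$. An evaluation of order $r$ amounts to $\binom{n+r}{r}$ measurements, and a product $\nabla^jf(x)[d]^{j-1}$ amounts to $n$.

A randomized algorithm knows $\mathcal F,x_0,\epsilon,L$ and $D$. Its queries and its output are measurable functions of a random seed and the previous answers. As in [6], all other computations are free, including global polynomial minimization over $\mathcal F$.

## 4 A trust-region algorithm using derivatives of order at most $r$

We recover the missing derivatives by interpolation at feasible points. Such sampling has been used for first-order criticality in [10, 11].

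**Lemma 4.1** Suppose that AS.1–AS.3 hold. Let $x\in\mathcal F$ satisfy $f(x)\le f(x_0)$, and let $\xi>0$. If $r<q$, let $\bar L\ge L$ be known. Then at most $\binom{n+q-r}{q-r}$ evaluations of order $r$ at feasible points yield polynomials $m_1,\dots,m_q$ such that
$$|m_j(d)-T_{f,j}(x,d)|\le\xi\quad\text{whenever }x+d\in\mathcal F\text{ and }\|d\|\le1. \tag{4.1}$$

**Proof.** The claim is trivial if $r=q$ or $\mathcal F=\{x\}$. Otherwise put $k=q-r$ and $n'=\dim\mathcal F$. Choose a matrix $B$ with $n'$ linearly independent columns $b_i$ such that $x+b_i\in\mathcal F$ and $\|b_i\|\le\Delta_{\max}$. Its pseudoinverse satisfies $BB^+d=d$ for every feasible step $d$.

The lattice $\{\alpha\in\mathbb N^{n'}\mid\sum_i\alpha_i\le k\}$ is unisolvent for polynomials of degree at most $k$. Let $l_{\alpha,i}$ be the homogeneous part of degree $i$ of the Lagrange polynomial associated with $\alpha$. For $0<\tau\le1/k$, the points $x+\tau B\alpha$ lie in $\mathcal L$ by convexity, and they include $x$. After evaluating at these points, we approximate $\nabla^{r+i}f(x)[d]^{r+i}$, for $1\le i\le k$, by
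$$i!\,\tau^{-i}\sum_\alpha l_{\alpha,i}(B^+d)\,\nabla^rf(x+\tau B\alpha)[d]^r. \tag{4.2}$$

Formula (4.2) becomes exact if the sampled values are replaced by those of the polynomial
$$\alpha\mapsto\sum_{i=0}^k\frac{\tau^i}{i!}\nabla^{r+i}f(x)[d]^r[B\alpha]^i.$$
By Taylor's theorem, this replacement changes each value by at most $L(k\tau)^{k+1}$. Substituting (4.2) in $T_{f,j}$ therefore causes an error of at most $L\tau\Gamma$, where
$$\Gamma=k^{k+1}\max_{\|d\|\le1}\sum_{i=1}^k\sum_\alpha|l_{\alpha,i}(B^+d)|$$
does not depend on $f$. Take $\tau=\min[1/k,\ \xi/(\bar L\Gamma)]$. □

The algorithm is that of [6], with a margin in the termination test to absorb model errors (see also [8]).

> **Algorithm 4.1: Trust-region algorithm with evaluations of order $r$**
>
> **Step 0: Initialization.** Choose $\Delta_1\in(0,\Delta_{\max}]$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$ and $0<\eta_1\le\eta_2<1$. Set $\omega=(1-\eta_2)/4$, $x_1=x_0$ and $k=1$.
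>
> **Step 1: Models.** If $x_k$ is a new point, build $m_1,\dots,m_q$ at $x_k$. Use the Taylor polynomials if $r=q$. Otherwise use Lemma 4.1 with $\xi=\omega\epsilon(\gamma_1\omega\epsilon/\bar L)^q$.
>
> **Step 2: Step computation.** For $j=1,\dots,q$, let $s_k$ globally minimize $m_j(d)$ subject to $x_k+d\in\mathcal F$ and $\|d\|\le\Delta_k$. Go to Step 4 as soon as $f(x_k)-m_j(s_k)>\frac12\epsilon\Delta_k^j$.
>
> **Step 3: Termination.** Return $x_k$ and $\Delta_k$.
>
> **Step 4: Acceptance.** Compute $\rho_k=[f(x_k)-f(x_k+s_k)]/[f(x_k)-m_j(s_k)]$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
>
> **Step 5: Radius update.** Choose $\Delta_{k+1}$ in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ if $\rho_k<\eta_1$, in $[\gamma_2\Delta_k,\Delta_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\Delta_k,\min(\Delta_{\max},\gamma_3\Delta_k)]$ otherwise. Increment $k$ and go to Step 1.

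### 4.1 Evaluation complexity for Algorithm 4.1

We set $\xi=0$ when $r=q$.

**Lemma 4.2** Suppose that AS.1–AS.3 hold, that $\Delta_1\ge\epsilon/L$, and that $\bar L\ge L$ if $r<q$. Then, for all $k$ and all $j\le q$,
$$\Delta_k\ge\Delta_{\min}:=\gamma_1\omega\epsilon/L\quad\text{and}\quad\xi\le\omega\epsilon\Delta_k^j.$$

**Proof.** The first inequality implies the second, because $\Delta_k\le1$. We prove the first by induction. If $\Delta_k>\omega\epsilon/L$, then $\Delta_{k+1}\ge\gamma_1\Delta_k\ge\Delta_{\min}$. Otherwise (2.1) and (4.1) give
$$|1-\rho_k|\le\frac{L\Delta_k^{j+1}+\omega\epsilon\Delta_k^j}{\frac12\epsilon\Delta_k^j}\le4\omega=1-\eta_2,$$
so the radius does not decrease. □

**Theorem 4.3** Under the assumptions of Lemma 4.2, Algorithm 4.1 returns a point satisfying (3.1) with $\Delta\ge\Delta_{\min}$. Put $\kappa_S=2/(\eta_1(\gamma_1\omega)^q)$. The algorithm uses at most
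$$\binom{n+q-r}{q-r}\big(\kappa_SN_\epsilon+1\big)$$
evaluations of order $r$, and at most
$$\Big(1+\frac{\log\gamma_3}{|\log\gamma_2|}\Big)\kappa_SN_\epsilon+\frac{\log(\Delta_1/\Delta_{\min})}{|\log\gamma_2|}$$
further values of $f$. All evaluations are made at feasible points.

**Proof.** Each successful iteration reduces $f$ by at least $\frac12\eta_1\epsilon\Delta_{\min}^q$. There are thus at most $\kappa_SN_\epsilon$ of them, and Lemma 4.1 gives the first count. After $S$ successful and $U$ unsuccessful iterations we have $\Delta_{\min}\le\Delta_1\gamma_3^S\gamma_2^U$, which gives the second. At termination, $\phi_{f,j}^{\Delta_k}(x_k)\le\frac12\epsilon\Delta_k^j+\xi\le\epsilon\Delta_k^j$ for every $j\le q$. □

Neither count depends on $\bar L$, which may be very crude. The constant in the preprint version of [6] is linear in $L$, because its Lemma 4.3 does not raise the constant in the radius bound to the power $j$. The next section shows that $L^q$ is necessary.

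## 5 Sharpness

Let $q\ge2$. We construct a function with a number of stages proportional to $N_\epsilon$. Each stage has a saddle point of order $q$ whose descent directions are masked by a Gaussian tensor. Finding one of them takes $\Omega(n^q)$ measurements and reveals a key to the next stage.

Chains of hidden directions are standard in lower bounds [5]. Here, however, all stages must share the same variables, so that each can use a fixed fraction of the dimension. We achieve this with a smooth binary counter, in the spirit of the recursion of Klee and Minty [13].

### 5.1 Measuring a noisy rank-one tensor

We need an auxiliary fact about the spiked tensor model [17], for which we claim no novelty. Related adaptive lower bounds appear in [12, 18, 21], and the truncation of likelihood ratios follows [18]. We prove the fact in the form needed here, which allows designs and has an exponentially small failure probability.

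**Lemma 5.1** Let $\lambda,\kappa,\vartheta>0$, with $\lambda\le1/(12K)$ if $q=2$. There are $\gamma>0$ and $m_0$, depending only on $q,\lambda,\kappa,\vartheta$, such that the following holds for $m\ge m_0$.

Draw $v_1,\dots,v_q\in\mathbb R^m$ independently from a $\lfloor\vartheta m\rfloor$-design. Let $G$ be an independent tensor with independent standard normal entries, and put
$$V=v_1\otimes\dots\otimes v_q,\qquad Y=G+\lambda\sqrt m\,V.$$
For $t=1,\dots,M\le\gamma m^q$, a deterministic procedure chooses a tensor $A_t$ and a vector $z_t$ with $\|z_t\|\le1$, and then receives $\langle A_t,Y\rangle$. The probability that $|z_t^Tv_1|\ge\kappa$ for some $t$ is at most $e^{-\gamma m}$.

**Proof.** Replace each $A_t$ by its normalized component orthogonal to its predecessors, or by any further orthonormal tensor if that component vanishes. This loses no information. Let $Q_t$ be the orthogonal projector onto the span of $A_1,\dots,A_t$.

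Take $\tau>0$ sufficiently small in terms of $q,\lambda,\kappa,\vartheta$, and set $\gamma=\tau^6$, $\alpha=\lambda^2\tau^2$ and $c_1=(8qK)^{-2}$. For large $m$, choose even integers
$$p\in[7\alpha m,8\alpha m],\qquad p'\in[\tfrac12c_1\tau^2m,\ c_1\tau^2m].$$
Both are admissible in Lemma 2.1. Let $\mathcal H_t$ be the event $\|Q_tV\|_F\le\tau$, so that $\mathcal H_0$ is certain. We fix $t$ and bound the probability that $\mathcal H_{t-1}$ holds while either $\mathcal H_t$ fails or $|z_t^Tv_1|\ge\kappa$.

*Change of measure.* Both $Q_t$ and $z_t$ are functions of the answers $\xi_1,\dots,\xi_{t-1}$. Under $\mathbb P_0$, let these answers be independent standard normal variables, independent of the $v_i$. If $Y=G+X$ with $X$ fixed, then $\xi_s$ is, given the past, normal with mean $\langle A_s,X\rangle$ and variance one. The answers therefore have density
$$\mathcal D(X)=\exp\Big(\sum_{s<t}\xi_s\langle A_s,X\rangle-\tfrac12\|Q_{t-1}X\|_F^2\Big)$$
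with respect to $\mathbb P_0$. We have $\mathbb E_0\mathcal D(X)=1$ and
$$\prod_a\mathcal D(X_a)=\mathcal D\Big(\sum_aX_a\Big)\exp\Big(\sum_{a<b}\langle Q_{t-1}X_a,Q_{t-1}X_b\rangle\Big). \tag{5.1}$$
Put $\Psi(V)=\mathcal D(\lambda\sqrt mV)\,\mathbf 1\{\|Q_{t-1}V\|_F\le\tau\}$. For any fixed $V$ and $V'$, (5.1) gives
$$\mathbb E_0\Psi(V)^2\le e^{\alpha m},\qquad\mathbb E_0\Psi(V)^2\Psi(V')^2\le e^{6\alpha m}. \tag{5.2}$$
For an event $\mathcal A$ determined by the $v_i$ and these answers, it follows that
$$\mathbb P(\mathcal A\cap\mathcal H_{t-1})=\mathbb E_0[\Psi(V)\mathbf 1_{\mathcal A}]\le e^{\alpha m/2}\,\mathbb P_0(\mathcal A)^{1/2}.$$
Thus any bound supplied by Lemma 2.1 with exponent $p$ holds on $\mathcal H_{t-1}$, except with probability $e^{-3\alpha m}$.

Part (a) gives $|z_t^Tv_1|\le3K\lambda\tau<\kappa$. If $q=2$, part (b) with $\beta=1$ gives $\|Q_tV\|_F\le K(\tau^3+6\lambda\tau)\le\tau$, as required.

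*The case $q\ge3$.* Define the positive semidefinite matrix $S_i$ by letting $z^TS_iz$ be the mean of $\|Q_tV\|_F^2$ when the $i$-th factor is $z$ and the others are drawn afresh. Its trace is $tm^{1-q}\le\tau^6m$. The projector $\Pi_i$ onto its eigenvectors with eigenvalues above $\tau^2$ thus has rank at most $\tau^4m$.

Let $\tilde Q=Q_t\circ\bigotimes_i(I-\Pi_i)$. Composition with projectors does not increase a Hilbert–Schmidt norm, so Lemma 2.1(b) applies to $\tilde Q$ with $\beta=\tau^2$. It gives
$$\|\tilde QV\|_F\le K(\tau^3+3\lambda\tau^2+8\lambda^2\tau^2)\le\tau/2.$$
By telescoping, $\|Q_tV\|_F\le\|\tilde QV\|_F+\sum_i\|\Pi_iv_i\|$. It remains to exclude the events $\mathcal A_i=\{\|\Pi_iv_i\|>\tau/(2q)\}$. Since $K(\tau^2+2\sqrt{c_1}\,\tau)\le\tau/(2q)$, Lemma 2.1(b) with $d=1$ gives $\mathbb P_0(\mathcal A_i)\le e^{-p'}$.

Let $V'$ share the factor $v_i$ with $V$, its other factors being independent copies. The event $\mathcal A_i$ involves no factor other than $v_i$. Averaging over the other factors before applying the Cauchy–Schwarz inequality, we obtain
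$$\mathbb P(\mathcal A_i\cap\mathcal H_{t-1})^2\le e^{-p'}\,\mathbb E_0\Psi(V)\Psi(V').$$
Given $V$ and the answers, $\langle Q_{t-1}V,V'\rangle$ is a multilinear form in $q-1\ge2$ independent vectors. On $\mathcal H_{t-1}$ its Frobenius norm is at most $\tau$. By Lemma 2.1(a), it then exceeds $8K\lambda^2\tau^3$ with probability at most $e^{-7\alpha m}$. We use (5.1) where it does not exceed this value, and Cauchy–Schwarz with (5.2) where it does. This yields
$$\mathbb E_0\Psi(V)\Psi(V')\le e^{8K\lambda^4\tau^3m}+e^{3\alpha m-7\alpha m/2}.$$
Hence $\mathbb P(\mathcal A_i\cap\mathcal H_{t-1})\le2e^{-c_1\tau^2m/8}$ for small $\tau$.

In both cases, summing over $t$ bounds the probability in the statement by $M(2e^{-3\alpha m}+2qe^{-c_1\tau^2m/8})$. This is at most $e^{-\tau^6m}$ for small $\tau$ and large $m$. □

### 5.2 A single stage

Let $\Lambda=(3q2^q+3)^q$, $r_0=1/(2\Lambda)$ and $Z=-\Lambda G/(\lambda\sqrt m)$. A union bound over a $1/(2q)$-net of the sphere, of size at most $(4q+1)^m$, gives a constant $K_0$ such that $\|G\|\le K_0\sqrt m$ with probability at least $1-e^{-m}$. We choose $\lambda$, the design and a symmetric convex set $\mathcal C$ as follows.

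- If $q\ge3$, take $\lambda=K_0\Lambda$, the uniform distribution (with $\vartheta=1$), and the unit ball for $\mathcal C$.
- If $q=2$, take $\lambda=1/(12K)$ and $k=\lfloor\vartheta m\rfloor$. Carathéodory's theorem gives a $k$-design supported on at most $\binom{m+k}{k}\le(e+e/\vartheta)^{\vartheta m}$ points. Fix $\vartheta$ so small that this is at most $\exp(\lambda^2m/(8\Lambda^2))$. Let $\mathcal C$ be the convex hull of these points and their opposites.

Call $G$ *regular* if $\|G\|\le K_0\sqrt m$ and $|Z|\le1$ on $\mathcal C^q$. This fails with probability at most $Ce^{-cm}$. For $q\ge3$, the first condition implies the second. For $q=2$, it suffices to check pairs of support points, and each pair fails with probability at most $2\exp(-\lambda^2m/(2\Lambda^2))$.

Write $y=(y_0,y_1,\dots,y_q)\in\mathbb R\times(\mathbb R^m)^q$. We define a convex cone $\mathcal K$ and a form $B$ by the following table.

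| order | $\mathcal K$ | $B(y)$ |
|---|---|---|
| $q=2$ | $y_0\ge0$ and $y_1,y_2\in y_0\mathcal C$ | $3\lVert y\rVert^2$ |
| odd $q\ge3$ | $\lVert y\rVert\le2y_0$ | $3(2y_0)^q$ |
| even $q\ge4$ | $\mathbb R^{1+qm}$ | $3\lVert y\rVert^q$ |

On $\mathcal K$ we always have $B(y)\ge3\|y\|^q$ and $y_i\in\|y\|\mathcal C$ for $i\ge1$. With $a_i=v_i^Ty_i$, put
$$P(y)=B(y)-\frac{\Lambda}{\lambda\sqrt m}Y[y_1,\dots,y_q]=B(y)+Z[y_1,\dots,y_q]-\Lambda a_1\cdots a_q. \tag{5.3}$$

**Lemma 5.2** If $G$ is regular, then $P$ has the following properties, with $\mathcal K$ as feasible set.

(P1) Its derivatives of orders $0,\dots,q+1$ are bounded by $C$ on $\{\|y\|\le3\}$.

(P2) If $y\in\mathcal K$, $r_0\le\|y\|\le2$ and $|a_1|<1/\Lambda$, there is a unit vector $e$ with $y+r_0e\in\mathcal K$ and $\nabla P(y)[e]\le-c$. If $\|y\|\ge1$, one may take $e=-y/\|y\|$.

(P3) If $y\in\mathcal K$ and $\|y\|<r_0$, then $\phi_{P,q}^\delta(y)\ge c\delta^q$ for all $\delta\in(0,1]$.

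**Proof.** Property (P1) holds because $\|Z\|\le C$. Let $0\ne y\in\mathcal K$. We find a unit vector $e$ such that
$$y+\|y\|e\in\mathcal K\quad\text{and}\quad\nabla P(y)[e]\le-\|y\|^{q-1}. \tag{5.4}$$
If $P(y)\ge\|y\|^q$, then $e=-y/\|y\|$ works by homogeneity.

Otherwise $\Lambda a_1\cdots a_q>\|y\|^q$, and in particular $|a_1|>\|y\|/\Lambda$. Choose $i$ with $|a_i|$ smallest. Let $d\in\mathcal K$ have $d_0=1$, $d_i=\operatorname{sign}(a_i)v_i$ and all other blocks zero. The derivative of $a_1\cdots a_q$ along $d$ is at least $(a_1\cdots a_q)^{1-1/q}$. Hence
$$\nabla P(y)[d]\le(3q2^q+1-\Lambda^{1/q})\|y\|^{q-1}=-2\|y\|^{q-1},$$
and $e=d/\sqrt2$ works. This proves (5.4) and (P2).

For (P3), note that $T_{P,q}(y,d)=P(y+d)$. The vector $y_*=(q,v_1,\dots,v_q)$ lies in $\mathcal K$, and $P(y_*)\le3(2q)^q+1-\Lambda\le-1$. Also $|P(y)|\le C\|y\|^q$. If $\|y\|\le c'\delta$ for a small enough constant $c'$, the step from $y$ to $\delta y_*/(2\|y_*\|)$ therefore has length at most $\delta$ and reduces $P$ by at least $c\delta^q$.

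If $\|y\|>c'\delta$, then (5.4) and homogeneity give
$$P(y+se)\le P(y)-s\|y\|^{q-1}+Cs^2\|y\|^{q-2}\qquad(0\le s\le\|y\|).$$
Taking for $s$ a small constant multiple of $\delta$ completes the proof. □

### 5.3 Chaining the stages

Let $N=2^h$. For $i=0,\dots,N-1$, take independent copies $(v_{i,1},\dots,v_{i,q},G_i)$ of the above data, and let $Y_i$ and $P_i$ be the associated tensors and polynomials. Take also independent uniform unit vectors $w_1,\dots,w_{N-1}\in\mathbb R^{m'}$, called *keys*. The variables are $y\in\mathcal K$ and $u=(u_1,\dots,u_h)\in(\mathbb R^{m'})^h$.

A *block of level $\ell$* is a set $\{a2^\ell,\dots,(a+1)2^\ell-1\}\subseteq\{0,\dots,N-1\}$ with $a$ an integer. A block $I$ of level $\ell\ge1$ has lower and upper halves $I^-$ and $I^+$, and is said to *split at* $j=\min I^+$. Each $j\in\{1,\dots,N-1\}$ splits exactly one block. If that block has level $\ell$, put
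$$s_j=2w_j^Tu_\ell-\nu(u_\ell).$$

Fix a nondecreasing $C^\infty$ function $\sigma$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix also a nondecreasing $C^\infty$ function $b:\mathbb R\to[0,10]$ with $b'=2$ on $[-2,1]$ and $b'=0$ outside $[-3,2]$. With $R_\ell=2^{2\ell/3}$, define
$$\zeta(y)=\sigma(3-\|y\|),\qquad\chi_i(y)=\zeta(y)\,\sigma\big(2\Lambda|v_{i,1}^Ty_1|-1\big),$$
$$\theta_j=\sigma(s_j/R_\ell-1),\qquad\psi_\ell(s)=2\int_0^s\sigma(t)\,\sigma(2R_\ell+1-t)\,dt.$$
For a block $I$ of level $\ell$ splitting at $j$, define recursively
$$\begin{aligned}
\Phi_{\{i\}}&=\tfrac12W_0-A\,\zeta(y)P_i(y)+\chi_i(y)\,b(s_{i+1}),\\
\Phi_I&=(1-\theta_j)\Phi_{I^-}+\theta_j(\Phi_{I^+}+W_{\ell-1})+\psi_\ell(s_j),
\end{aligned}\tag{5.5}$$
where $b(s_N)$ is read as zero and $W_\ell=2W_{\ell-1}+4R_\ell+2$. Finally, with $\Phi=\Phi_{\{0,\dots,N-1\}}$, let
$$F(y,u)=U(y)+\sum_{\ell=1}^h\nu(u_\ell)-\Phi(y,u),\qquad U(y)=A'\int_0^{\|y\|}\sigma(t-1)\,dt.$$

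The constants $A$, $A'$ and $W_0$ depend only on $q$. We first choose $A$ so that $Ac\ge1+10\sup\|\nabla\chi_i\|$, with $c$ from (P2). By (P1), we may then choose $A'$ and $W_0$ so that, for all regular data,
$$A'\ge1+A\sup\|\nabla(\zeta P_i)\|+10\sup\|\nabla\chi_i\|\quad\text{and}\quad0\le\Phi_{\{i\}}\le W_0.$$

**Lemma 5.3** Suppose that all $G_i$ are regular. Then $F$ is $C^\infty$, $F(0)-\inf F\le CN$, and $\|\nabla^kF\|\le C$ everywhere for $2\le k\le q+1$.

**Proof.** Smoothness is clear from the definitions. By induction, $0\le\Phi_I\le W_\ell\le C2^\ell$ at level $\ell$. The other terms of $F$ are minimized at the origin, which gives the bound on $F(0)-\inf F$. These terms also have bounded derivatives, so only $\Phi$ remains to be examined.

Where $\theta_j$ is not locally constant, we have $\nu(u_\ell)\ge s_j\ge R_\ell$. Thus (2.2) gives $\|\nabla^k\theta_j\|\le CR_\ell^{-k}$. The derivatives of $\psi_\ell(s_j)$ of orders $1,\dots,q+1$ are bounded by a constant $C_1$. Passing from level $\ell-1$ to level $\ell$ therefore increases the bound on the gradient by at most $C(1+W_\ell/R_\ell)$. Consequently $\|\nabla\Phi_I\|\le C2^{\ell/3}$.

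For a unit vector $d$, let $d^{(t)}$ be its component in the variable $u_t$. Let $H_\ell\ge0$ be the smallest number such that
$$|\nabla^k\Phi_I[d]^k|\le H_\ell+C_1\sum_{t\le\ell}\|d^{(t)}\|^2$$
at all points, for all unit $d$, all blocks of level $\ell$ and $2\le k\le q+1$. Then $H_0\le C$.

Apply Leibniz's rule to (5.5). The terms in which $\theta_j$ is not differentiated form a convex combination of derivatives of $\Phi_{I^\pm}$. The term $\psi_\ell(s_j)$ contributes at most $C_1\|d^{(\ell)}\|^2$. Bounding the remaining terms, we obtain
$$H_\ell\le H_{\ell-1}+C\Big(\frac{W_\ell}{R_\ell^2}+\frac{2^{\ell/3}}{R_\ell}+\frac{H_{\ell-1}+C_1}{R_\ell}\Big)\le H_{\ell-1}+C2^{-\ell/3}(1+H_{\ell-1}).$$
Since $\prod_\ell(1+C2^{-\ell/3})$ converges, $H_h\le C$. □

**Lemma 5.4** Suppose that all $G_i$ are regular, that $y\in\mathcal K$ and that $\chi_{N-1}(y)<1$. Then, for every $u$ and every $\delta\in(0,1]$,
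$$\phi_{F,q}^\delta(y,u)\ge c\delta^q.$$

**Proof.** Call a unit direction *steep* if the slope of $F$ along it is at most $-1/4$ and a step of length $r_0$ along it is feasible. By Lemma 5.3, a step of length $c\delta$ in a steep direction reduces $T_{F,q}$ by at least $c\delta/8$. The conclusion then follows because $\delta\ge\delta^q$.

Start from the block of level $h$. At a block of level $\ell$ splitting at $j$, pass to its lower half if $s_j\le R_\ell$ and to its upper half if $s_j\ge2R_\ell$. Otherwise stop.

Let $I$ be a visited block of level $\ell\ge1$, splitting at $j$. With $u_{\ell+1},\dots,u_h$ fixed, $\Phi-\Phi_I$ is constant. Moreover $\Phi_I$ depends on $u_\ell$ only through $s_j$. Since $\Phi_{I^+}+W_{\ell-1}\ge\Phi_{I^-}$, we have
$$\frac{\partial\Phi_I}{\partial s_j}\ge\psi_\ell'(s_j)+\varpi\,\chi_{j-1}(y)\,b'(s_j)\ge0, \tag{5.6}$$
where $\varpi\in[0,1]$ is the coefficient of $\Phi_{\{j-1\}}$ in $\Phi_I$. When $u_\ell$ moves along $w_j$, $s_j$ has slope at least $1$ and $\nu(u_\ell)$ has slope at most $1$. This direction is therefore steep whenever $\partial\Phi_I/\partial s_j\ge2$.

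*Case 1: the descent stops at a level $\ell\ge1$.* Then $\psi_\ell'(s_j)=2$, so $w_j$ is steep.

*Case 2: the descent reaches $\{i\}$, and $\chi_i(y)=1$.* By assumption $i<N-1$. The block splitting at $j=i+1$ was visited, with $s_j\le R_\ell$ and $\varpi=1$. If $s_j\ge-2$, then (5.6) shows that $w_j$ is steep.

If $s_j<-2$, then $\|u_\ell\|>1/3$, because $s_j\ge-3\|u_\ell\|-1$. Along $-u_\ell/\|u_\ell\|$, the slope of $\nu(u_\ell)$ is below $-1/4$, and that of $s_j$ equals $(-s_j-1/\nu(u_\ell))/\|u_\ell\|>0$. By (5.6), this direction is steep.

*Case 3: the descent reaches $\{i\}$, and $\chi_i(y)<1$.* As a function of $y$, $F$ equals $U+A\zeta P_i-\beta\chi_i$ up to a constant, for some $\beta\in[0,10]$.

- If $\|y\|\ge2$, then $-y/\|y\|$ is steep by the choice of $A'$.
- If $r_0\le\|y\|<2$, then $\zeta=1$ near $y$, and $|v_{i,1}^Ty_1|<1/\Lambda$. The direction $e$ of (P2) satisfies $\nabla U(y)[e]\le0$, so it is steep by the choice of $A$.
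- If $\|y\|<r_0$, then $U$ and $\chi_i$ vanish near $y$, and (P3) gives the conclusion. □

### 5.4 The lower bound

**Theorem 5.5** For each $q\ge2$ there are $c_*,C_*>0$ with the following property. Suppose that
$$\epsilon\le c_*L,\qquad N_\epsilon\ge C_*,\qquad n\ge C_*\big(\log^2N_\epsilon+\log(L/\epsilon)\big). \tag{5.7}$$
Then there is a closed convex cone $\mathcal F\subseteq\mathbb R^n$ such that, for every randomized algorithm making at most $c_*n^qN_\epsilon$ measurements, some $f\in C^\infty(\mathbb R^n)$ has both of the following properties.

(i) AS.1–AS.3 hold with $x_0=0$, and the Lipschitz bounds are valid on $\mathbb R^n$.

(ii) With probability at least $1-e^{-\sqrt n/10}$, the output $x$ is either infeasible or satisfies $\phi_{f,q}^\Delta(x)>\epsilon\Delta^q$ for all $\Delta\in(0,1]$.

The cone is polyhedral for $q=2$, is defined by one second-order cone constraint for odd $q$, and equals $\mathbb R^n$ for even $q\ge4$.

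**Proof.** *Large radii.* Lemma 5.4 only covers radii up to the scale of $F$, so we add univariate terms to handle larger ones. If $q\ge3$, let $\mathcal J=\mathbb R$ and $g(z)=z^2-2z^3$ near zero. If $q=2$, let $\mathcal J=[0,\infty)$ and $g(z)=z-2z^2$ near zero. Extend $g$ to a $C^\infty$ function with $zg'(z)>0$ on $\mathcal J\setminus\{0\}$ and $|g'(z)|=1$ for $|z|\ge1$.

Then $g\ge g(0)$ and $\phi_{g,q}^1\ge c$ throughout $\mathcal J$. Indeed, near zero the step $d=1$ reduces the Taylor polynomial by almost $1$. Elsewhere $|g'|\ge c$, and a short step towards zero suffices.

*The objective function.* For $\mu=2^{-k_*}\le1$, let
$$f(y,u,z)=\frac L{C_2}\Big[\mu^{q+1}F(y/\mu,u/\mu)+\sum_{k=0}^{k_*}2^{-k(q+1)}g(2^kz_k)\Big],$$
with constraints $y\in\mathcal K$ and $z_k\in\mathcal J$. Assume for now that all $G_i$ are regular. The terms involve disjoint variables, so Lemma 5.3 provides $C_2$, depending only on $q$, such that $\|\nabla^jf\|\le L$ for $2\le j\le q+1$.

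At a feasible point with $\chi_{N-1}(y/\mu)<1$, we have
$$\phi_{f,q}^\Delta\ge c_2L\mu\Delta^q\quad\text{for all }\Delta\in(0,1], \tag{5.8}$$
where $c_2\le1$ depends only on $q$. For $\Delta\le\mu$, this follows from Lemma 5.4. For $\Delta>\mu$, use the variable $z_k$ with $2^{-k}\le\Delta<2^{1-k}$.

Choose $\mu$ so that $\epsilon<c_2L\mu\le2\epsilon$. Lemma 5.3 then gives
$$f(0)-\inf_{\mathcal F}f\le CN\epsilon^{q+1}/L^q.$$
This is at most $D$ for some power of two $N$ with $cN_\epsilon\le N\le N_\epsilon$. Take $m=\lfloor n/(2q)\rfloor$ and $m'=\lceil\sqrt n\rceil$. By (5.7), the number of variables, $2+qm+hm'+k_*$, is at most $n$, and we pad with unused free variables. The set $\mathcal F$ does not depend on the random data.

*Simulating the algorithm.* Now draw the data without assuming regularity. Take $\gamma$ from Lemma 5.1 with $\kappa=r_0/3$, and let $M=\lfloor\gamma m^q\rfloor$. For small $c_*$, the algorithm makes fewer than $NM$ measurements. We pad its queries and regard its output as query number $NM$. Divide the queries into phases $0,\dots,N-1$ of length $M$, and express query points in the variables of $F$.

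A query in phase $i$ is a *hit* if at least one of the following holds:

- $s_j\ge0$ for some $j>i$;
- $\|y\|\le3$ and $|v_{i,1}^Ty_1|\ge r_0$.

Let $F^{(i)}$ be obtained from $F$ by replacing $\chi_i$ by zero, and likewise $\theta_j$ and $\psi_\ell(s_j)$ for all $j>i$. Near a query of phase $i$ that is not a hit, $F=F^{(i)}$.

In $F^{(i)}$, every stage $i'>i$ has coefficient zero, since $i'$ lies in the upper half of a block splitting at some $j\in(i,i']$. Hence $F^{(i)}$ is determined by the stages before $i$, the keys $w_1,\dots,w_i$ and the tensor $Y_i$. By (5.3), it is affine in $Y_i$.

Consider the simulated run in which phase $i$ is answered with $F^{(i)}$ in place of $F$. Condition on the seed, the stages before $i$ and $w_1,\dots,w_i$. Phase $i$ is then a procedure as in Lemma 5.1, whose test vector is $y_1/3$ if $\|y\|\le3$ and zero otherwise. It therefore contains a hit of the second kind with probability at most $e^{-\gamma m}$.

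The queries of phase $i$ are also independent of $w_j$ for $j>i$. The inequality $s_j\ge0$ requires $w_j^Tu_\ell>\|u_\ell\|/2$, which has probability at most $e^{-m'/8}$ by the spherical cap bound [2, Lemma 2.2]. The simulated run thus contains a hit with probability at most
$$p_{\rm hit}=Ne^{-\gamma m}+N^2Me^{-\sqrt n/8}.$$

If there is no hit, induction on the queries shows that the true and simulated runs coincide. The function $\chi_{N-1}$ then vanishes at the output. If in addition all $G_i$ are regular and the output is feasible, (5.8) applies to it.

For large $C_*$, (5.7) ensures that all $G_i$ are regular with probability at least $1/2$, and that $2p_{\rm hit}\le e^{-\sqrt n/10}$. Averaging over the regular data yields a function satisfying (i) and (ii). □

**Corollary 5.6** Let $q\ge2$ and $0\le r\le q$, and suppose that (5.7) holds. Consider the problems satisfying AS.1–AS.3 with $\Delta_{\max}=1$. The least number of evaluations of order $r$ with which a randomized algorithm achieves (3.1) with probability at least $1/2$ on all these problems lies between
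$$c\,n^{q-r}DL^q\epsilon^{-(q+1)}\quad\text{and}\quad C\,n^{q-r}DL^q\epsilon^{-(q+1)}.$$
The upper bound is attained deterministically, using only feasible points.

**Proof.** An evaluation of order $r$ consists of at most $(2n)^r$ measurements, so Theorem 5.5 gives the lower bound. Theorem 4.3 with $\Delta_1=\epsilon/L$ gives the upper bound. □

## 6 Unconstrained problems of odd order

For odd $q$, the cone serves to make a form of odd degree positive. It can be dropped if the radius is bounded below, as it is in Theorem 4.3 and in [6].

**Theorem 6.1** Let $q\ge3$ be odd and let $\kappa_0>0$. If (ii) is restricted to $\Delta\in[\kappa_0\epsilon/L,1]$, then Theorem 5.5 holds with $\mathcal F=\mathbb R^n$. The constants $c_*$ and $C_*$ then also depend on $\kappa_0$.

**Proof.** Take $\mathcal K=\mathbb R^{1+qm}$ and $B(y)=3\|y\|^{q+1}$ in (5.3). Write $H=\Lambda a_1\cdots a_q$. We first verify (P1)–(P3) for the noiseless polynomial $\bar P=B-H$. Property (P1) is clear. Let $0<\|y\|\le2$ and $|a_1|<1/\Lambda$.

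If $H(y)\le\|y\|^{q+1}$, take $e=-y/\|y\|$. Then $\nabla B(y)[e]=-3(q+1)\|y\|^q$, and $H(y)-H(y+se)\le qs\|y\|^q$ for $0\le s\le\|y\|$.

Otherwise $|a_1|>\|y\|^2/\Lambda$, so $\|y\|<1$. Take $e=d/\sqrt2$, with $d$ as in Lemma 5.2. Along $d$, $H$ is affine with slope at least $\Lambda^{1/q}\|y\|^q$, while $\nabla B(y)[d]\le(\Lambda^{1/q}-2)\|y\|^q$.

In both cases,
$$T_{\bar P,q}(y,se)\le\bar P(y)-s\|y\|^q+Cs^2\|y\|^{q-1}\qquad(0\le s\le\|y\|), \tag{6.1}$$
which gives (P2).

For (P3), suppose first that $\|y\|^q\le c_3\delta^{q-1}$. Consider the steps $d=\delta q^{-1/2}(0,\pm v_1,\dots,\pm v_q)$ whose signs have product one. The average of $H(y+d)-H(y)$ over these steps is $\Lambda q^{-q/2}\delta^q\ge2\delta^q$. For each of them,
$$T_{B,q}(y,d)-B(y)\le C(\|y\|^q\delta+\|y\|\delta^q)\le\delta^q,$$
provided $c_3$ is small. Hence $\phi_{\bar P,q}^\delta(y)\ge\delta^q$. If instead $\|y\|^q>c_3\delta^{q-1}$, then $\|y\|>c_3^{1/q}\delta$, and (6.1) with $s=c\delta$ gives (P3).

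Now fix $\delta_0\in(0,1]$ and take $\lambda=K_0\Lambda/\eta$, so that $\|Z\|\le\eta$ for regular $G$. For $\|y\|\le2$ and $\delta\le1$, adding $Z$ changes the gradient and $\phi^\delta_{\cdot,q}$ by at most $C\eta$. If $\eta$ is small in terms of $\delta_0$, then $P$ satisfies (P1), (P2), and (P3) for $\delta\in[\delta_0,1]$, with constants independent of $\delta_0$.

Consequently (5.8) holds for $\Delta\ge\delta_0\mu$, with $c_2$ independent of $\delta_0$. The choice $\delta_0=\min[1,c_2\kappa_0/2]$ ensures that $\delta_0\mu\le\kappa_0\epsilon/L$. Since Lemma 5.1 allows any $\lambda$ when $q\ge3$, the rest of the proof is unchanged. □

For $q=3$, the restriction on the radius is necessary. With a much smaller radius, (3.1) can be achieved in high dimension from fewer numbers than a single third derivative contains. Like the method of Anandkumar and Ge [1], the following method alternates cubic regularization with steps in a subspace of small curvature. It uses the fact that a third derivative is either large along a random direction, which gives cheap descent, or can be estimated from a short sketch. We normalize $L$ to one by rescaling $f$ and $\epsilon$.

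**Theorem 6.2** Let $q=3$ and $\mathcal F=\mathbb R^n$. Suppose that AS.2 and AS.3 hold on $\mathbb R^n$ with $L=1$, and that $n\ge\epsilon^{-8}$. There is a randomized algorithm which, with probability at least $1-C(1+D)\sqrt n\,e^{-n^{3/4}}$, returns a point satisfying (3.1) after at most $C(1+D)\,n^{11/4}\epsilon^{-6}$ measurements.

**Proof.** Put $\delta=n^{-1/8}\le\epsilon$, $t=\delta\sqrt n$, $\beta=\delta^2/16$, $\Delta=\beta\epsilon$, $\eta=\epsilon\Delta/4$ and $k=\lceil C_3t^2/\epsilon^2\rceil$, where $C_3$ is a large constant. The algorithm repeats the following round.

1. Apply cubic regularization until $\|\nabla f(x)\|\le\eta^2$ and $\nabla^2f(x)\succeq-\eta I$. This method is monotone, and each iteration ending at a point that fails this test reduces $f$ by at least $c\eta^3$ [16].
2. Let $\mathcal X$ be spanned by the Hessian's eigenvectors with eigenvalues at most $\beta$. Stop if $\mathcal X=\{0\}$. Otherwise let $T$ be the restriction of $\nabla^3f(x)$ to $\mathcal X$, and measure $T[g]$ for a standard normal $g\in\mathcal X$. If $\|T[g]\|\ge\delta\|g\|$, let $v$ be a dominant unit eigenvector of $T[g]$, set $a=\delta$ and go to step 4.
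3. Measure $T[g_1],\dots,T[g_k]$ for new standard normal vectors in $\mathcal X$. Maximize $E(v)=(k^{-1}\sum_iT[g_i,v,v]^2)^{1/2}$ over unit $v\in\mathcal X$. Stop if the maximum is at most $2\epsilon$. Otherwise keep a maximizer $v$ and set $a=\epsilon$.
4. Measure the vector $T[v]^2$, and then $T$ on the span of $v$ and $T[v]^2$. Let $d$ minimize $T[d]^3$ over the unit vectors of this span. Replace $x$ by $x+ad$.

*Accuracy of the sketch.* Let $\bar w=\mathbb E\|T[g]\|$. Since $\|T\|\le1$, Gaussian concentration gives $\bar w\le\|T[g]\|+\sqrt2\,t$ and $\|g\|\le3\sqrt n$, except with probability $2e^{-t^2}$. When these bounds hold, step 3 is reached only if $\bar w\le5t$.

The matrix deviation inequality [15] states that, for a bounded set $S$ and a standard normal matrix $\Gamma$ with $k$ rows,
$$\sup_{s\in S}\big|\|\Gamma s\|-\sqrt k\|s\|\big|\le C\Big(\mathbb E\sup_{s\in S}|g^Ts|+t\sup_{s\in S}\|s\|\Big),$$
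except with probability $2e^{-t^2}$. For $S=\{T[v]^2\mid v\in\mathcal X,\ \|v\|=1\}$, it gives $|E(v)-\|T[v]^2\||\le\epsilon$ for all $v$. Assume that these bounds hold in each of the first $1+16D\sqrt n$ rounds, which has the stated probability.

*Cost.* In step 4 we have $\|T[v]^2\|\ge a$, so Banach's theorem gives $T[d]^3\le-a$. By (2.1),
$$f(x+ad)-f(x)\le\eta^2a+\tfrac12\beta a^2-\tfrac16a^4+\tfrac1{24}a^4\le-\tfrac1{16}a^4.$$
There are therefore at most $1+16D\sqrt n$ rounds, of which at most $1+16D\epsilon^{-4}$ reach step 3. The total number of measurements is at most
$$Cn^2\big[1+D\sqrt n+D\eta^{-3}+k(1+D\epsilon^{-4})\big]\le C(1+D)\,n^{11/4}\epsilon^{-6}.$$

*Termination.* When the algorithm stops, $\|T\|\le3\epsilon$. Let $\|d\|\le\Delta$, and let $d_\perp$ be the component of $d$ orthogonal to $\mathcal X$. Then $|\nabla^3f(x)[d]^3|\le3\epsilon\Delta^3+3\|d_\perp\|\Delta^2$, so
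$$\begin{aligned}
f(x)-T_{f,3}(x,d)&\le\eta^2\Delta+\tfrac12\eta\Delta^2+\tfrac12\epsilon\Delta^3+\tfrac12\big(\|d_\perp\|\Delta^2-\beta\|d_\perp\|^2\big)\\
&\le\big(\tfrac1{16}+\tfrac18+\tfrac12+\tfrac18\big)\epsilon\Delta^3.
\end{aligned}$$
This is (3.1) for $j=3$. The first two terms alone bound $\phi_{f,1}^\Delta(x)$ and $\phi_{f,2}^\Delta(x)$, which gives the other two conditions. □

## 7 Discussion

We have extended the complexity theorem of [6] to evaluations of every order $r\le q$. For $q\ge2$ and in the regime (5.7), the resulting bound is optimal in $n$, $\epsilon$, $L$ and $D$ simultaneously. Counted in scalars, the cost is $\Theta(n^qN_\epsilon)$ for every $r$. Function values at feasible points are thus as informative, in the worst case, as arbitrary measurements of derivatives. The lower bound uses only the condition $j=q$ in (3.1), so it also applies to the strong approximate minimizers of [9], which allow a different radius for each order.

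Constraints matter at low orders. For $q=2$ they cannot be removed from Theorem 5.5, in view of the Hessian-free methods of [4]. For $q=3$ they cannot be removed unless the radius is bounded below. For even $q\ge4$ they are not needed.

The results have limitations. The algorithms are conceptual, since they solve polynomial optimization problems globally, and Lemma 4.1 relies on exact evaluations. The polyhedron used for $q=2$ has exponentially many extreme rays, so our proof does not cover simple bounds. We have not determined the complexity in dimensions below those of (5.7), nor for unconstrained problems of odd order with an unrestricted radius.

## Appendix: Proof of Lemma 2.1

Let $A$ be a tensor, and let $\mathcal P=\{I_1,\dots,I_k\}$ be a partition of its index positions. Define $\|A\|_{\mathcal P}$ as the maximum of $\langle A,X_1\otimes\dots\otimes X_k\rangle$ over tensors $X_l$ indexed by $I_l$ with $\|X_l\|_F\le1$. Latała's theorem [14, Theorem 1] states that, for independent standard normal vectors $g_i$ and $p\ge2$,
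$$\big\|A[g_1,\dots,g_d]\big\|_{L^p}\le C(d)\sum_{\mathcal P}p^{|\mathcal P|/2}\|A\|_{\mathcal P}. \tag{A.1}$$

By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. It is therefore enough to bound $L^p$ norms. Since $p$ is even, $\langle A,V\rangle^p$ and $\|QV\|_F^p$ are polynomials of degree $p$ in each $v_i$. We may thus assume that the $v_i$ are uniform.

Write $g_i=\|g_i\|v_i$. The length is independent of $v_i$ and has $L^p$ norm at least $\sqrt m$. The norms we need are consequently at most $m^{-d/2}$ times their Gaussian counterparts. Part (a) now follows from (A.1) and $\|A\|_{\mathcal P}\le\|A\|_F$.

For (b), regard $Q$ as a tensor with input positions $1,\dots,d$ and an output position $0$. Contracting the output with a further standard normal vector multiplies the $L^p$ norm of $\|Q(g_1\otimes\dots\otimes g_d)\|_F$ by at least $c\sqrt p$. Hence (A.1) gives
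$$\big\|\,\|QV\|_F\big\|_{L^p}\le Cm^{-d/2}\sum_{\mathcal P}p^{(|\mathcal P|-1)/2}\|Q\|_{\mathcal P}.$$

Suppose that $j$ positions lie outside the part containing $0$, so that $|\mathcal P|-1\le j$. Then $\|Q\|_{\mathcal P}$ is at most the largest Hilbert–Schmidt norm of a map obtained from $Q$ by inserting a unit tensor in these $j$ positions. This is at most $(\gamma m^d)^{1/2}$ if $j=0$, at most $(\beta m^{d-1})^{1/2}$ if $j=1$, and at most $m^{(d-j)/2}$ if $j\ge2$. The corresponding terms are bounded by $C\sqrt\gamma$, $C\sqrt{\beta p/m}$ and $C(p/m)^{j/2}\le Cp/m$. This proves (b). □
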